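# Active Model Estimation in Exponentially Large Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that wants an accurate model of a Markov decision process (MDP) has to travel to the states it wants to learn about. Known guarantees for this task are polynomial in the number of states $S$, or in a structural parameter, such as coverability, that can be just as large. We show that one rapidly mixing policy is enough to make the dependence on $S$ polylogarithmic. Suppose that the dynamics lie in an arbitrary finite class $\mathcal P$, and that some unknown policy preserves the uniform distribution on states and has spectral gap $\gamma$. Then an algorithm that greedily maximizes the entropy of its predicted state reaches average $\ell_1$ error $\epsilon$ along a single trajectory of length

$$\widetilde O\left(\frac{\log|\mathcal P|}{\gamma\epsilon^2}+\frac{A\log|\mathcal P|}{\gamma^2\epsilon}\right),$$

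where $A$ is the number of actions. We prove a lower bound that matches both terms up to logarithmic factors. The algorithm also simulates restarts from a uniformly random state, which lets the agent compete, for any reward, with every policy whose stationary distribution is not too concentrated.

## 1 INTRODUCTION

In reward-free exploration, an agent gathers data in order to understand its environment. Tarbouriech et al. (2020) formalized one version of this goal as the model estimation problem (ModEst): estimate the transition probabilities from a single trajectory, with small $\ell_1$ error on average or in the worst case over state-action pairs. Their algorithm requires every stationary policy to mix. They found that an entropy-maximizing heuristic worked better in simulations, but had no bound connecting entropy to estimation error. They also pointed out that worst-case accuracy may be too costly in large MDPs.

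Later work removed the ergodicity assumption (Tarbouriech et al., 2021) and studied other allocation objectives (Gu et al., 2026). These results are polynomial in $S$, as are the analyses of maximum entropy exploration by Hazan et al. (2019), Jin et al. (2020) and Tiapkin et al. (2023). For large state spaces one assumes a model class $\mathcal P$. If the agent could be placed at random states, $O(\log|\mathcal P|/\epsilon^2)$ samples would give average error $\epsilon$. The difficulty lies in getting to those states.

Existing theory handles this difficulty through the eluder dimension (Russo and Van Roy, 2013), the Bellman rank (Jiang et al., 2017) or coverability (Xie et al., 2023; Amortila et al., 2024). All three can be polynomial in $S$ in simple deterministic systems. Decision-estimation coefficients (Foster et al., 2021; Chen et al., 2022) apply to any class, but have to be bounded case by case. Spectral conditions have been used to analyze random exploration in tabular MDPs (Liu and Brunskill, 2018), where it is the random walk itself that must mix.

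In this paper we prove that the existence of *one* policy that mixes rapidly to a roughly uniform distribution suffices, whatever the model class. The agent does not know this policy, and other policies may stay in a tiny region for exponentially long. The reason is that in such an MDP the entropy of the agent's state has no spurious local maxima. Unless the state distribution is nearly uniform, a single step can increase its entropy. Finding that step only requires a model that is accurate *on the current distribution*, from which the agent already has data. Since the entropy is at most $\log S$, few steps are needed.

Our results are as follows. **1)** We give an algorithm, Greedy-MaxEnt, whose sample complexity is polylogarithmic in $S$, with no resets and no structural condition on $\mathcal P$ (Thm. 1). To our knowledge, no such guarantee was known under the existence of a single mixing policy. **2)** We prove a nearly matching lower bound (Thm. 2), so entropy maximization is minimax optimal for ModEst in this setting, up to logarithmic factors. **3)** We show that the restart distribution of Kakade and Langford (2002), usually assumed to be given, can be learned (Thm. 3), and we derive a guarantee for reward maximization (Cor. 1).

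## 2 PROBLEM FORMULATION

The MDP has a finite set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, and unknown transition probabilities $p_{sa}:=p(\cdot|s,a)$. The agent starts at a state $s_1$ and is never reset. Let $\mathcal R\subseteq\mathcal S$ be the set of states reachable from $s_1$. The agent need not know $\mathcal R$.

**Assumption 1.** The kernel $p$ belongs to a known finite class $\mathcal P$.

We allow known weights $w:\mathcal S\to[1,\infty)$ and write $S_w:=\sum_s w(s)$. The main case is $w\equiv1$, where $S_w=S$. The *target distribution* is $\mu(s):=w(s)/w(\mathcal R)$ on $\mathcal R$, and zero elsewhere. The error of an estimate $\widehat p$ is

$$\mathcal E(\widehat p):=\frac1A\sum_{s,a}\mu(s)\,\|\widehat p_{sa}-p_{sa}\|_1 .$$

For $w\equiv1$ in a communicating MDP, this is the average error of Tarbouriech et al. (2020).

We write $H^2(\nu,\nu'):=\sum_x(\sqrt{\nu(x)}-\sqrt{\nu'(x)})^2$ for the squared Hellinger distance. Recall that $H$ is a metric, that $H^2$ is jointly convex and does not increase under marginalization, and that $\|\nu-\nu'\|_1\le2H(\nu,\nu')$. The letters $c,c'$ denote positive absolute constants.

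### 2.1 The Controlled Spectral Gap

A *lazy rule* is a function $\pi(a|s)\ge0$ with $\sum_a\pi(a|s)\le1$. To apply it at $s$, the agent plays $a$ with probability $\pi(a|s)$, and otherwise *skips*. A skip is not an action of the MDP: nothing is executed, and the agent moves on to its next instruction. Under a model $q$, the rule induces the Markov kernel

$$P^q_\pi(s,s'):=\sum_a\pi(a|s)\,q(s'|s,a)+\Big(1-\sum_a\pi(a|s)\Big)\mathbf 1\{s'=s\}.$$

For a distribution $\lambda$, a kernel $P$ and a function $u$ on $\mathcal S$, let

$$\mathcal D_{\lambda,P}(u):=\frac12\sum_{s,s'}\lambda(s)P(s,s')\,(u(s)-u(s'))^2 .$$

**Definition 1.** The *controlled spectral gap* $\gamma_\star$ is the largest $\gamma\in[0,1]$ such that, for some lazy rule $\pi$, the kernel $P=P^p_\pi$ satisfies

$$\mu P=\mu\qquad\text{and}\qquad\mathcal D_{\mu,P}(u)\ge\gamma\,\mathrm{Var}_\mu(u)\quad\text{for all }u .$$

The maximum exists by compactness. This is the MDP version of the fastest mixing chain of Boyd et al. (2004). It is a maximum over policies, whereas the gap assumed by Tarbouriech et al. (2020) is a minimum.

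**Proposition 1.**

1. Suppose that a stationary policy has kernel $P$ and an invariant distribution $\lambda$ with $c_1\mu\le\lambda\le c_2\mu$, and that $\mathcal D_{\lambda,P}\ge\gamma_0\mathrm{Var}_\lambda$ for some $\gamma_0\le1$. Then $\gamma_\star\ge c_1\gamma_0/c_2$. One may take $\gamma_0=\gamma_{\rm ps}^2/8$, where $\gamma_{\rm ps}$ is the pseudo-spectral gap (Paulin, 2015) of that policy.
2. If the MDP is communicating on $\mathcal R$ with diameter $D\ge1$, then $\gamma_\star\ge1/(D^2S_w)$.
3. Suppose that the MDP is deterministic and communicating on $\mathcal R$. For $\emptyset\ne U\subsetneq\mathcal R$, let $\partial U$ be the set of successors of $U$ outside $U$. Let $\psi:=\min_U\mu(\partial U)/\min\{\mu(U),1-\mu(U)\}$ be the vertex expansion. Then $c\,\psi^2/\log(2S/\psi)\le\gamma_\star\le c'\psi$.

Thus $\gamma_\star>0$ in every communicating MDP, and in a deterministic MDP it is small only if there is a bottleneck. Item 3 is due to Lau et al. (2023) and is not used in our proofs.

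**Discussion.** Let $\mathcal S=\{0,1\}^b$. At each state, two of the actions shift a 0 or a 1 into the register. Which two may depend on the state in any way, and the other actions are arbitrary. A random shift preserves the uniform distribution and forgets the state in $b$ steps, so the Cauchy–Schwarz inequality gives $\gamma_\star\ge1/b^2$. We will show that any class of such systems is learned in $\mathrm{poly}(b,A,1/\epsilon)\log|\mathcal P|$ steps. Three observations put this in context.

- *Random actions and coverability do not help.* Suppose that the other actions return to $0^b$. Starting there, the uniform policy has a 1 in the older half of the register with probability at most $(2/A)^{b/2}$ at any given time. Every state can be reached with certainty in $b$ steps, so coverability is at least $S$.
- *Worst-case estimation and optimal control stay hard.* Turn one returning action into a self-loop at a secret state, and reward that action everywhere except at $0^b$. Both tasks require finding the secret state, which takes $\Omega(S)$ steps although $|\mathcal P|\le S$. Hence no complexity measure that guarantees near-optimal control can be small on this class.
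- *The diameter cannot replace $\gamma_\star$.* Take two copies of the register with $A=3$. In the first copy, the third action returns to $0^b$, except at a secret state where it enters the second copy. In the second copy, it leads to $0^b$ or $1^b$ of the first, according to a secret bit. Here $D\le2b+1$ and $|\mathcal P|=S$, yet error below $1/6$ takes $\Omega(S)$ steps.

## 3 LEARNING BY MAXIMIZING ENTROPY

Throughout, $\gamma\in(0,\gamma_\star]$, the number $\xi\in(0,1/2]$ is a tolerance, and

$$\iota:=4+\log(S_w/\xi).$$

### 3.1 Entropy Growth Under a Wrong Model

Let $\mathrm{Ent}(\nu):=\sum_s\nu(s)\log\frac{w(s)}{\nu(s)}$, which is the Shannon entropy when $w\equiv1$. Among distributions on $\mathcal R$, it is maximized by $\mu$. The next lemma is the core of the paper.

**Lemma 1.** For every distribution $\nu$ on $\mathcal S$ and every kernel $q$, not necessarily in $\mathcal P$,

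$$\max_\pi\mathrm{Ent}(\nu P^q_\pi)-\mathrm{Ent}(\nu)\ \ge\ \frac\gamma4H^2(\nu,\mu)-\frac\iota2\sum_{s,a}\nu(s)H^2(p_{sa},q_{sa})-\frac12\nu(\mathcal R^c)-\xi ,$$

where the maximum is over lazy rules.

For $q=p$, this is an entropy dissipation bound of a classical kind (Diaconis and Saloff-Coste, 1996; Miclo, 1997). What we need is the form of the error term when $q\ne p$. It is measured under $\nu$ itself, so the exponentially large ratio $\mu/\nu$ never appears. It is also quadratic in $H$, which yields the optimal dependence on $\gamma$ and $\epsilon$.

### 3.2 The Algorithm

Greedy-MaxEnt keeps a posterior $\omega$ on $\mathcal P$, initially uniform, and runs in episodes. Each episode starts wherever the previous one ended.

> **Algorithm 1: one episode of Greedy-MaxEnt, with depth $L$, from the current state $x$**
>
> 1. Set $\nu^q_0:=\delta_x$ for all $q\in\mathcal P$.
> 2. For $h=0,\dots,2L-1$, choose a lazy rule
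> $$\pi_h\in\arg\max_\pi\ \mathrm{Ent}\Big(\sum_q\omega(q)\,\nu^q_hP^q_\pi\Big),$$
> and set $\nu^q_{h+1}:=\nu^q_hP^q_{\pi_h}$ for all $q$.
> 3. Draw $h$ uniformly from $\{0,\dots,2L\}$. Apply $\pi_0,\dots,\pi_{h-1}$ in the environment, then play one uniformly random action.
> 4. Multiply each $\omega(q)$ by the likelihood of the observed transitions under $q$, and normalize.
>
> After the last episode, return the maximum likelihood estimate $\widehat p\in\arg\max_q\omega(q)$.

An episode takes at most $3L$ steps. Each problem in line 2 is a concave maximization in $SA$ variables that looks only one step ahead. The pattern of exploring in an estimated model, and charging failures to its prediction error, comes from Foster et al. (2021) and Amortila et al. (2024).

The *record* of episode $k$ consists of the drawn index $h$ and of all its skips, actions and states. Let $\mathbb Q^q_k$ be the law of the record given the past, if the model were $q$. With $\omega_k$ the posterior at the start of the episode, define

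$$\widehat{\mathbb Q}_k:=\sum_q\omega_k(q)\,\mathbb Q^q_k,\qquad\zeta_k:=H^2(\mathbb Q^p_k,\widehat{\mathbb Q}_k),\qquad\bar\nu_k:=\frac1L\sum_{h=L}^{2L-1}\nu^p_h .$$

Thus $\zeta_k$ is the prediction error, and $\bar\nu_k$ is the true law of the state at a random stage in the second half of the plan. Iterating Lem. 1 shows that an episode is either badly predicted or well spread.

**Lemma 2.** Suppose that episode $k$ starts at any state of $\mathcal R$ and has depth

$$L\ge\frac{4\iota}{\gamma}\log\frac1\xi.\tag{1}$$

Then $H^2(\bar\nu_k,\mu)\le(74A\iota\,\zeta_k+32\xi)/\gamma$.

The total prediction error of the posterior is $O(\log|\mathcal P|)$, so almost all episodes are well spread.

### 3.3 Sample Complexity

**Theorem 1.** Let Asm. 1 hold, let $\delta\in(0,1)$, and set $d:=\log(2|\mathcal P|/\delta)$.

**(a)** Given a budget $n\ge2$, let $J:=\lceil\log_2n\rceil$. For $j=1,\dots,J$, run $\lfloor n/(3J2^j)\rfloor$ episodes of depth $2^j$. This takes at most $n$ steps and uses no knowledge of $\gamma_\star$. With probability at least $1-\delta$,

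$$\mathcal E(\widehat p)\le c\left(\sqrt{\frac{d\,\log(S_wn)\log^2n}{\gamma_\star\,n}}+\frac{A\,d\,\log^2(S_wn)\log^2n}{\gamma_\star^2\,n}\right).$$

**(b)** Given $\gamma\le\gamma_\star$ and $\epsilon\le1/2$, let $\xi:=\gamma\epsilon/256$ and use the smallest depth satisfying (1). Then $\mathcal E(\widehat p)\le\epsilon$ with probability at least $1-\delta$ after

$$O\left(\iota\log\frac1{\gamma\epsilon}\cdot\Big(\frac{d}{\gamma\epsilon^2}+\frac{\iota A\,d}{\gamma^2\epsilon}\Big)\right)$$

steps.

Both terms are needed.

**Theorem 2.** Let $w\equiv1$, $A\ge2$, $\gamma\le1/96$, $\epsilon\le1/128$, $d\ge\log\frac A{\gamma\epsilon}$ and $S\ge\frac d{\gamma\epsilon}$. There is a class with $\log|\mathcal P|\le d$, whose members all have $\gamma_\star\ge\gamma$ and the same reachable set, with the following property. If an algorithm achieves $\mathcal E(\widehat p)\le\epsilon$ in $n$ steps with probability at least $7/8$ on every member, then

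$$n\ge c\log S\cdot\left(\frac d{\gamma\epsilon^2}+\frac{A\,d}{\gamma^2\epsilon\,\log\frac A{\gamma\epsilon}}\right).$$

**Interpretation of the rate.** A trip to a typical state takes about $\log S/\gamma$ steps, and one experiment there may send the agent back to the start. Estimation needs $d/\epsilon^2$ trips, as in supervised learning. Finding the way needs $Ad/(\gamma\epsilon)$ more, because a region of mass $\epsilon$ may be accessible only through a set of mass $\gamma\epsilon$.

**Robustness.** Exact invariance of $\mu$ is not needed. Suppose that some kernel $p^\circ$ keeps $\mathcal R$ closed, has controlled gap at least $\gamma$ with respect to $\mu$, and satisfies $H^2(p^\circ_{sa},p_{sa})\le\alpha$ for all $s,a$. Then Thm. 1 holds with $\gamma$ in place of $\gamma_\star$ and an additional error $O(\iota\alpha/\gamma)$, where $\xi=1/n$ in part (a). See App. B.

**Limitations.** The guarantee is statistical: Alg. 1 enumerates $\mathcal S$ and $\mathcal P$. The second terms of Thm. 1(b) and Thm. 2 differ by a factor $\log S$, besides logarithms of $A/(\gamma\epsilon)$. The rate is optimal in the worst case over classes, and it does not improve the specialized bounds for unstructured tabular MDPs. Finally, we maximize the entropy of the state at each stage. We make no claim about the noise-weighted stationary entropy of Tarbouriech et al. (2020).

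## 4 SIMULATING RESTARTS

Many policy search methods assume that the system can be restarted from a well-spread distribution. Greedy-MaxEnt can supply such restarts.

Run it in *rounds* of a fixed depth satisfying (1). In each round, compute the plan (lines 1 and 2) and toss a fair coin. On heads, complete the episode. On tails, draw $h$ uniformly from $\{L,\dots,2L-1\}$, apply $\pi_0,\dots,\pi_{h-1}$, and hand control to any other procedure for a finite time, leaving $\omega$ unchanged. Given the past, the state handed over in round $k$ has law $\bar\nu_k$, and a restart costs $O(L)$ steps in expectation.

**Theorem 3.** Under Asm. 1, whatever the other procedure does,

$$\mathbb E\sum_{k=1}^\infty\Big(H^2(\bar\nu_k,\mu)-\frac{32\xi}\gamma\Big)_+\le\frac{148A\iota\,(\log|\mathcal P|+2)}\gamma .$$

So, beyond a tolerance that costs only logarithmic factors, the error summed over all restarts is finite.

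We saw in Sect. 2.1 that an optimal policy can be too hard to find. In that example it stays at a single state. The agent can, however, compete with all policies that remain spread out. For a reward $r:\mathcal S\times\mathcal A\to[0,1]$ and $C\ge1$, let $\rho_C$ be the largest mean reward of a stationary state-action distribution whose state marginal is at most $C\mu$, assuming that one exists.

**Corollary 1.** Let Asm. 1 hold and $\mathcal R=\mathcal S$. Given $r$, $C$, $\epsilon$ and $\gamma\le\gamma_\star$, there is an algorithm whose expected average reward over $n$ steps is at least $\rho_C-\epsilon$ for all $n\ge n_0$, where $n_0$ is polynomial in $\log S_w$, $\log|\mathcal P|$, $A$, $C$, $1/\gamma$ and $1/\epsilon$.

## 5 CONCLUSION

When one policy mixes rapidly to the target distribution, a model can be learned along a single trajectory at a cost polynomial in that of supervised learning and in $\log S$, for any finite model class. Greedy entropy maximization does so at a nearly optimal rate. It remains open to close the last factor of $\log S$, and to find classes for which the entropy step can be computed in time polylogarithmic in $S$.

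## A Proofs in Sect. 2

**Proof of Prop. 1.** *Item 1.* Multiply the action probabilities of the policy at each $s\in\mathcal R$ by $\lambda(s)/(c_2\mu(s))$. The resulting lazy rule has a kernel $P'$ with $\mu P'=\mu+(\lambda P-\lambda)/c_2=\mu$ and $\mathcal D_{\mu,P'}=\mathcal D_{\lambda,P}/c_2$. Since $\mathrm{Var}_\lambda\ge c_1\mathrm{Var}_\mu$, the first claim follows.

By definition of $\gamma_{\rm ps}$, there is $k\ge1$ such that $\|P^ku\|^2\le(1-k\gamma_{\rm ps})\|u\|^2$ for all centered $u\in L^2(\lambda)$. Hence

$$\tfrac12k\gamma_{\rm ps}\|u\|\le\|u-P^ku\|\le k\|u-Pu\|\le k\sqrt{2\mathcal D_{\lambda,P}(u)},$$

which gives the second claim.

*Item 2.* Draw $X$ and $Y$ independently from $\mu$, and follow a shortest-path policy from $X$ to $Y$. Let $f(s,a)$ be the expected number of plays of $(s,a)$. Its total is at most $D$, so $\pi(a|s):=f(s,a)/(DS_w\mu(s))$ is a lazy rule on $\mathcal R$. This rule preserves $\mu$ because $X$ and $Y$ have the same law. Conditionally on $(X,Y)$, the Cauchy–Schwarz inequality gives

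$$(u(X)-u(Y))^2\le\Big(\mathbb E\sum_t|u(s_{t+1})-u(s_t)|\Big)^2\le D\,\mathbb E\sum_t(u(s_{t+1})-u(s_t))^2 .$$

Averaging over $(X,Y)$ yields $\mathrm{Var}_\mu(u)\le D^2S_w\,\mathcal D_{\mu,P^p_\pi}(u)$.

*Item 3.* Add a self-loop at each vertex of the transition graph on $\mathcal R$. The matrices $\mu(s)P^p_\pi(s,s')$ of the $\mu$-preserving lazy rules are exactly the Eulerian edge weightings with vertex degrees $\mu$. Thus $\gamma_\star=\min\{1,\lambda^*\}$, where $\lambda^*\le2$ is the reweighted spectral gap of Lau et al. (2023, Def. 1.2). Their Thm. 1.3 states that $\lambda^*\lesssim\psi\lesssim\sqrt{\lambda^*\log(\Delta/\psi)}$, where $\Delta\le2S$ is the maximum degree. ∎

## B Proofs in Sect. 3

We start with two elementary inequalities. Write $z_-:=\max\{-z,0\}$.

**Lemma 3.** For $x,y\ge0$ and $z\in\mathbb R$,

$$xz\ge2y\,(1-e^{-z/2})-(4+z_-)(\sqrt x-\sqrt y)^2 .$$

This also holds for $x=0$ and $z=+\infty$, with $0\cdot\infty=0$.

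*Proof.* Let $v:=4+z_-$, so that $z+v\ge4$. Minimizing a quadratic in $\sqrt x$ gives $xz+v(\sqrt x-\sqrt y)^2\ge y\,zv/(z+v)$. It remains to check that $zv/(z+v)\ge2(1-e^{-z/2})$.

For $z=2t\ge0$, this reads $e^{-t}\ge(2-t)/(2+t)$, which is equivalent to $\tanh(t/2)\le t/2$. For $z=-2t<0$, it reads $e^t\ge1+t+t^2/2$. In the infinite case the claim is $0\ge2y-4y$. ∎

**Lemma 4.** For every distribution $\nu$ on $\mathcal S$, the deficit $\Delta(\nu):=\log w(\mathcal R)-\mathrm{Ent}(\nu)$ satisfies

$$-\iota\,\nu(\mathcal R^c)-\xi\ \le\ \Delta(\nu)\ \le\ \iota\,H^2(\nu,\mu).$$

*Proof.* We have $\Delta(\nu)=\sum_s\nu(s)\log\frac{\nu(s)w(\mathcal R)}{w(s)}$. For $s\in\mathcal R$, apply Lem. 3 with $x=\nu(s)$, $y=\mu(s)$ and $z=\log(y/x)\ge-\log S_w$. Since $\sum_{\mathcal R}(\mu-\sqrt{\mu\nu})\ge0$, these states contribute at most $\iota\sum_{\mathcal R}(\sqrt\nu-\sqrt\mu)^2$ to $\Delta(\nu)$. The other states contribute at most $\nu(\mathcal R^c)\log S_w$. This proves the upper bound.

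For the lower bound, let $m(s):=w(s)/w(\mathcal R)$ on $\mathcal R$ and $m(s):=(\xi/S_w)\,w(s)/w(\mathcal R)$ elsewhere. The total mass of $m$ is at most $1+\xi$. By Jensen's inequality,

$$\xi\ge\sum_s\nu(s)\log\frac{m(s)}{\nu(s)}=-\Delta(\nu)-\nu(\mathcal R^c)\log\frac{S_w}\xi .\qquad∎$$

**Proof of Lemma 1.** Let $\pi_\star$ attain $\gamma_\star$, and let it always skip outside $\mathcal R$. Since $\mathcal R$ is closed, $P_\star:=P^p_{\pi_\star}$ satisfies $wP_\star=w$. We bound the entropy gain of the rule $\pi_\star/2$. Set

$$P:=P^p_{\pi_\star/2}=\tfrac12(I+P_\star),\qquad\widehat P:=P^q_{\pi_\star/2},\qquad\nu':=\nu\widehat P,\qquad g:=\nu/w,\qquad g':=\nu'/w .$$

Both $g$ and $g'$ are at most 1. Define three measures on pairs of states:

$$F(s,s'):=\nu(s)P(s,s'),\qquad\widehat F(s,s'):=\nu(s)\widehat P(s,s'),\qquad G(s,s'):=w(s)P(s,s')g'(s').$$

All three have mass one, the last because $wP=w$.

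For $g(s)>0$, let $Z(s,s'):=\log(g(s)/g'(s'))$. Then

$$\mathrm{Ent}(\nu')-\mathrm{Ent}(\nu)=\sum\widehat FZ,\qquad Fe^{-Z/2}=\sqrt{FG},\qquad Z_-\le\log\frac1{g(s)} .$$

If $Z=+\infty$ then $\widehat F=0$. We may therefore sum Lem. 3 over these pairs, with $x=\widehat F$ and $y=F$. Since $2-2\sum\sqrt{FG}=H^2(F,G)$, we obtain

$$\mathrm{Ent}(\nu')-\mathrm{Ent}(\nu)\ge H^2(F,G)-\sum_{s:\,g(s)>0}\nu(s)\Big(4+\log\frac1{g(s)}\Big)\chi(s),\tag{2}$$

where $\chi(s):=H^2(P(s,\cdot),\widehat P(s,\cdot))$.

*The error term.* By joint convexity,

$$\chi(s)\le\frac12\sum_a\pi_\star(a|s)\,H^2(p_{sa},q_{sa})\le1.\tag{3}$$

The inequality $\log t\le t$ gives $4+\log\frac1{g(s)}\le\iota+\frac\xi{S_wg(s)}$. As $\nu(s)/g(s)=w(s)$, the last sum in (2) is at most

$$\iota\sum_s\nu(s)\chi(s)+\xi\le\frac\iota2\sum_{s,a}\nu(s)H^2(p_{sa},q_{sa})+\xi .$$

*The main term.* Let $u:=\sqrt g$ and $u':=\sqrt{g'}$. Using $P=\frac12(I+P_\star)$ and $wP_\star=w$,

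$$\begin{aligned}H^2(F,G)&=\frac12\sum_{s,s'}w(s)P_\star(s,s')\Big[(u(s')-u'(s'))^2+(u(s)-u'(s'))^2\Big]\\&\ge\frac14\sum_{s,s'}w(s)P_\star(s,s')\,(u(s)-u(s'))^2\ \ge\ \frac\gamma2\,w(\mathcal R)\,\mathrm{Var}_\mu(u).\end{aligned}$$

Let $\varrho:=\sum_s\sqrt{\nu(s)\mu(s)}=1-\frac12H^2(\nu,\mu)\in[0,1]$. Then

$$w(\mathcal R)\,\mathrm{Var}_\mu(u)=\nu(\mathcal R)-\varrho^2\ge\tfrac12H^2(\nu,\mu)-\nu(\mathcal R^c).$$

Inserting both estimates in (2), and using $\gamma\le1$, completes the proof. ∎

The next proofs use the following fact. Let $\mathsf T(s,a,s')=\nu(s)q(s'|s,a)/A$ and $\mathsf T'(s,a,s')=\nu'(s)q'(s'|s,a)/A$. Then

$$H^2(\nu,\nu')\le H^2(\mathsf T,\mathsf T'),\qquad\frac1A\sum_{s,a}\nu(s)H^2(q_{sa},q'_{sa})\le4H^2(\mathsf T,\mathsf T').\tag{4}$$

The first inequality is marginalization. The left side of the second equals $H^2(\mathsf T,\mathsf T'')$ for $\mathsf T'':=\nu(s)q'(s'|s,a)/A$. Since $H(\mathsf T',\mathsf T'')=H(\nu,\nu')$, the triangle inequality proves it.

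**Proof of Lemma 2.** We drop the index $k$. Let $\mathsf T^q_h(s,a,s'):=\nu^q_h(s)q(s'|s,a)/A$. This is the law, under $q$, of the last transition of the episode given the index $h$. Let $\widehat\nu_h:=\sum_q\omega(q)\nu^q_h$ and $\widehat{\mathsf T}_h:=\sum_q\omega(q)\mathsf T^q_h$. Then

$$\widehat{\mathsf T}_h(s,a,s')=\frac{\widehat\nu_h(s)\,q_h(s'|s,a)}A,\qquad\text{where}\quad q_h(\cdot|s,a):=\sum_q\frac{\omega(q)\nu^q_h(s)}{\widehat\nu_h(s)}\,q_{sa},$$

and $q_h$ is arbitrary where $\widehat\nu_h(s)=0$. Line 2 of Alg. 1 maximizes exactly $\mathrm{Ent}(\widehat\nu_hP^{q_h}_\pi)$, and the maximum is $\mathrm{Ent}(\widehat\nu_{h+1})$.

Let $e_h:=H^2(\mathsf T^p_h,\widehat{\mathsf T}_h)$. Reducing the record to its index and last transition gives

$$\sum_{h=0}^{2L}e_h\le(2L+1)\zeta\le3L\zeta .$$

Since $\nu^p_h$ is supported on $\mathcal R$, (4) gives $\widehat\nu_h(\mathcal R^c)\le H^2(\widehat\nu_h,\nu^p_h)\le e_h$.

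Write $\Delta_h:=\Delta(\widehat\nu_h)$ and $\beta_h:=3A\iota\,e_h+\xi$. Apply Lem. 1 to $(\widehat\nu_h,q_h)$, and bound its model error term by $2A\iota\,e_h$ using (4). For $h<2L$, this gives

$$\Delta_{h+1}\le\Delta_h-\frac\gamma4H^2(\widehat\nu_h,\mu)+\beta_h.\tag{5}$$

*First half of the plan.* By Lem. 4 and (5), $\Delta_{h+1}\le(1-\frac\gamma{4\iota})\Delta_h+\beta_h$. Since $\Delta_0\le\iota\le L$, condition (1) yields

$$\Delta_L\le L\xi+\sum_{h<L}\beta_h .$$

*Second half of the plan.* Lem. 4 also gives $-\Delta_{2L}\le\beta_{2L}$. Summing (5) over $L\le h<2L$,

$$\frac\gamma4\sum_{h=L}^{2L-1}H^2(\widehat\nu_h,\mu)\le L\xi+\sum_{h=0}^{2L}\beta_h\le L\,(9A\iota\,\zeta+4\xi).$$

Finally, $H^2(\nu^p_h,\mu)\le2H^2(\widehat\nu_h,\mu)+2e_h$. By convexity,

$$H^2(\bar\nu,\mu)\le\frac{72A\iota\,\zeta+32\xi}\gamma+6\zeta ,$$

and $6\le2A\iota/\gamma$. ∎

The next lemma is standard (Zhang, 2006; Foster et al., 2021). We include its short proof.

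**Lemma 5.** Each of the following holds with probability at least $1-\delta$:

$$\sum_k\zeta_k\le\log|\mathcal P|+2\log\frac1\delta,\qquad\qquad\sum_kH^2(\mathbb Q^p_k,\mathbb Q^{\widehat p}_k)\le2\log\frac{|\mathcal P|}\delta .$$

The first sum may range over infinitely many episodes.

*Proof.* Let $O_k$ be the $k$-th record, and let $\mathbb Q'_k$ be any law determined by the past. The conditional mean of $\sqrt{\mathbb Q'_k(O_k)/\mathbb Q^p_k(O_k)}$ is $1-\frac12H^2(\mathbb Q^p_k,\mathbb Q'_k)$. Hence

$$\prod_{k\le K}\sqrt{\frac{\mathbb Q'_k(O_k)}{\mathbb Q^p_k(O_k)}}\;e^{H^2(\mathbb Q^p_k,\mathbb Q'_k)/2}$$

is a nonnegative supermartingale started at 1. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$.

For the first claim, take $\mathbb Q'_k=\widehat{\mathbb Q}_k$ and note that

$$\prod_k\widehat{\mathbb Q}_k(O_k)=\frac1{|\mathcal P|}\sum_q\prod_k\mathbb Q^q_k(O_k)\ge\frac1{|\mathcal P|}\prod_k\mathbb Q^p_k(O_k).$$

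For the second, take $\mathbb Q'_k=\mathbb Q^q_k$ and a union bound over $q$. The likelihood of $\widehat p$ is at least that of $p$. ∎

**Proof of Thm. 1.** With probability at least $1-\delta$, both sums in Lem. 5 are at most $2d$. We work on this event.

**First**, we bound the error given any $K\ge1$ episodes whose depth satisfies (1). Let $\bar\nu$ be the average of their laws $\bar\nu_k$. By Lem. 2 and convexity,

$$H^2(\bar\nu,\mu)\le\frac{148A\iota\,d}{\gamma K}+\frac{32\xi}\gamma .$$

Let $\phi(s):=\frac1A\sum_aH^2(p_{sa},\widehat p_{sa})$. In each of these episodes, marginalization and (4) give

$$H^2(\mathbb Q^p_k,\mathbb Q^{\widehat p}_k)\ge\frac1{3L}\sum_{h=L}^{2L-1}H^2(\mathsf T^p_h,\mathsf T^{\widehat p}_h)\ge\frac1{12}\sum_s\bar\nu_k(s)\phi(s).$$

Therefore $\sum_s\bar\nu(s)\phi(s)\le24d/K$.

The $\ell_1$ error at $s$, averaged over actions, is at most $\min\{2,2\sqrt{\phi(s)}\}$. Also $\mu\le2\bar\nu+2(\sqrt\mu-\sqrt{\bar\nu})^2$ pointwise. Together with Jensen's inequality, these facts give

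$$\mathcal E(\widehat p)\le4\sqrt{\frac{24d}K}+4H^2(\bar\nu,\mu)\le20\sqrt{\frac dK}+\frac{592A\iota\,d}{\gamma K}+\frac{128\xi}\gamma.\tag{6}$$

**Second**, we prove (b). The last term of (6) equals $\epsilon/2$. The other two add up to at most $\epsilon/2$ for some $K=O(d/\epsilon^2+A\iota d/(\gamma\epsilon))$. These episodes take at most $3LK$ steps.

**Third**, we prove (a). Take $\gamma=\gamma_\star$, $\xi=1/n$ and $L_0:=(4\iota/\gamma)\log n$. If $n<6JL_0$, the stated bound exceeds 2 for a large enough $c$, and there is nothing to prove. Otherwise the schedule contains a depth in $[L_0,2L_0)$, with $K\ge n/(12JL_0)$ episodes. Substitute this in (6).

**Finally**, we prove the robustness claim. Run the proof of Lem. 1 with $p^\circ$ in place of $p$. By the triangle inequality, (3) gives $\chi(s)\le\alpha+\sum_aH^2(p_{sa},q_{sa})$. Hence (5) holds with $\beta_h:=5A\iota\,e_h+\xi+\iota\alpha$, and the remaining steps are unchanged. ∎

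**Proof of Thm. 2.** We build one class for each term and use the one with the larger bound. Choose powers of two $\theta\in[12\gamma,24\gamma)$ and $\eta\in[64\epsilon,128\epsilon)$, so that $\theta\le1/4$ and $\eta\le1/2$. Choose $J$ with $S/8<2^J\le S/4$.

*The ladder.* Both classes have levels $X_1,\dots,X_J$, with $|X_j|=2^j$ and $X_1=\{x_+,x_-\}$. The agent starts at $x_+$. From $X_j$, action 1 goes up one level with probability $2\theta$ (if $j<J$), goes down one level with probability $\theta$ (if $j>1$), and otherwise stays at level $j$. The next state is uniform in the resulting level. All other actions lead to $x_+$, unless stated otherwise below. The top level $X_J$ is split into $m$ equal groups, and each group $i$ has a secret sign $\sigma_i$. Unused states of $\mathcal S$ are unreachable.

*Class I.* Let $m$ be the power of two in $(d/2,d]$. In group $i$, each action $a\ge2$ leads to $x_\pm$ with probabilities $(1\pm\sigma_i\eta)/2$. The class has $2^m\le e^d$ members.

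*Class II.* Let $m$ be the largest power of two that is at most $d/\log\frac A{\gamma\epsilon}$. Split each group into $1/(\theta\eta)$ cells of size $\theta\eta2^J/m$. This size is a positive integer because $S\ge d/(\gamma\epsilon)$. Group $i$ has a secret *door*, which is one of the $M:=(A-1)/(\theta\eta)$ pairs formed by a cell and an action $a\ge2$. The door leads to a uniform state of a *room* $R_i$ of $\eta2^J/m$ new states.

In $R_i$, action 1 moves to a uniform state of the door's cell with probability $\theta$, and otherwise stays put. The other actions lead to $x_{\sigma_i}$. There are at most $3\cdot2^J\le S$ reachable states, and the class has $(2M)^m\le e^d$ members.

*The gap.* Consider the lazy rule that plays action 1 with probability $1/2$ everywhere, and each door's action with probability $1/2$ in that door's cell. Its kernel $P$ is symmetric on $\mathcal R$, so it preserves $\mu$.

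Let $u$ have mean zero on $X_J$, and put $a_j:=\sum_{X_j}u^2$. Let $Q$ be the sum of $P(s,s')(u(s)-u(s'))^2$ over unordered pairs in $\mathcal R$. Write $Q_{\rm top}$, $Q_j$ and $Q_{\rm rooms}$ for the contributions of pairs inside $X_J$, between $X_j$ and $X_{j+1}$, and between a room and its cell.

- Direct computation gives $Q_{\rm top}=\frac{1-\theta}2a_J\ge a_J/4$.
- Sum the inequality $u(x)^2\le\frac32u(y)^2+3(u(x)-u(y))^2$ over $x\in X_j$ and average over $y\in X_{j+1}$. This gives $a_j\le\frac34a_{j+1}+3Q_j/\theta$, hence $\sum_{j<J}a_j\le3a_J+\frac{12}\theta\sum_jQ_j$.
- Sum the inequality $u(x)^2\le2u(y)^2+2(u(x)-u(y))^2$ over $x$ in a room and average over $y$ in its cell. This gives $\sum_i\sum_{R_i}u^2\le\frac2\theta a_J+\frac4\theta Q_{\rm rooms}$.

Since $4+2/\theta\le3/\theta$, these bounds add up to $\sum_{\mathcal R}u^2\le12Q/\theta$. Hence $\gamma_\star\ge\theta/12\ge\gamma$.

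*Experiments are rare.* Call a step a *fall* if it goes from $X_J$ to $X_1$, and let $N_i$ be the number of falls from group $i$. Each fall is preceded by its own $J-1$ upward moves. Each step is an upward move with conditional probability at most $2\theta$. Under every model, therefore,

$$\sum_i\mathbb EN_i\le T:=\frac{2\theta n}{J-1}.$$

*Reduction to guessing signs.* Draw all secrets independently and uniformly. Let $\widehat\sigma_i$ be the sign that fits $\widehat p$ best, in total $\ell_1$ distance, on the rows that depend on $\sigma_i$. Let $f$ be the fraction of wrong guesses.

In Class I, these rows make up at least $1/4$ of the reachable pairs, and a wrong guess forces a mean error of at least $\eta$ on its rows. In Class II, they make up at least $\eta/6$, and a wrong guess forces a mean error of at least 1. In both cases $\mathcal E(\widehat p)\ge\eta f/6$.

If $\mathbb Ef\ge1/4$, then $f\ge1/8$ with probability at least $1/7$, and on that event $\mathcal E(\widehat p)\ge\eta/48>\epsilon$. So a successful algorithm has $\mathbb Ef<1/4$.

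*Bound for Class I.* We use Assouad's method. Flipping $\sigma_i$ changes the law of the trajectory by a Kullback–Leibler divergence of

$$\eta\log\frac{1+\eta}{1-\eta}\;\mathbb EN_i\le4\eta^2\,\mathbb EN_i .$$

By Pinsker's and Jensen's inequalities, $\mathbb Ef\ge\frac12\big(1-\sqrt{2\eta^2T/m}\big)$. Success thus requires $T>m/(8\eta^2)$.

*Bound for Class II.* Fix $i$, and couple the run with a run in which door $i$ is replaced by a fall to $x_+$. The modified run is independent of door $i$ and of $\sigma_i$, and the two runs agree until the door is tried. Hence the door is among the first $M/4$ plays of an action $a\ge2$ in group $i$ with probability at most $1/4$. Entering the room in any other way requires $N_i\ge M/4$. By Markov's inequality, the expected fraction of rooms entered is at most $\frac14+\frac{4T}{mM}$.

The same coupling shows that, given that room $i$ is never entered, $\widehat\sigma_i$ is wrong with probability $1/2$. Success thus requires $T>mM/16$.

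Since $n=(J-1)T/(2\theta)$ and $J-1\ge c\log S$, the two conditions on $T$ give the two terms of the theorem. ∎

## C Proofs in Sect. 4

**Proof of Thm. 3.** Let the record of a round be its coin, together with the record of the episode if the coin shows heads. Let $\zeta_k$ be the prediction error of the episode planned in round $k$. The prediction error of the round is then $\zeta_k/2$.

The proof of Lem. 5 applies to these records, with the past including everything that the other procedure did. Thus

$$\mathbb P\Big(\sum_k\zeta_k/2>\log|\mathcal P|+2t\Big)\le e^{-t}\qquad\text{for all }t>0 .$$

Integrating gives $\mathbb E\sum_k\zeta_k\le2(\log|\mathcal P|+2)$. Every round starts in $\mathcal R$, so Lem. 2 completes the proof. ∎

**Proof of Cor. 1.** It suffices to obtain $\rho_C-O(\epsilon)$ for $\epsilon\le1/4$. Let $\xi:=\gamma\epsilon^2/(32C^2)$, let $L$ be the smallest depth satisfying (1), and let $T:=\lceil CL/\epsilon\rceil$.

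*Choosing a policy.* Use Thm. 1(b) to obtain $\mathcal E(\widehat p)\le\epsilon/(TCA)$ with probability at least $1-\epsilon$. This takes polynomially many steps. Failure costs at most $\epsilon$ in expected average reward, so we condition on success.

For a state-action distribution $\lambda$ with state marginal $\lambda_{\mathcal S}$, define its *imbalance* under $q$ as $\|\sum_{s,a}\lambda(s,a)q_{sa}-\lambda_{\mathcal S}\|_1$. If $\lambda_{\mathcal S}\le C\mu$, the imbalances under $p$ and $\widehat p$ differ by at most $CA\,\mathcal E(\widehat p)\le\epsilon/T$.

Among such $\lambda$, choose one of largest mean reward whose imbalance under $\widehat p$ is at most $\epsilon/T$. Its mean reward is at least $\rho_C$, and its true imbalance is at most $2\epsilon/T$. Started from $\lambda_{\mathcal S}$, the policy $\lambda(a|s)$ keeps the state law within $2\epsilon$ of $\lambda_{\mathcal S}$ in $\ell_1$ for $T$ steps. It therefore earns at least $T(\rho_C-\epsilon)$ in expectation.

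*Starting it from the right distribution.* Run the rounds of Sect. 4 with a fresh posterior. When a state $s$ is handed over, follow the policy for $T$ steps with probability $\lambda_{\mathcal S}(s)/(C\mu(s))$, and otherwise end the round. Call these $T$ steps a *run*.

Let $y_k:=(H^2(\bar\nu_k,\mu)-\epsilon^2/C^2)_+$. Then $\mathbb E\sum_ky_k\le B$, where $B$ is the bound of Thm. 3. Given the past, the sub-probability law of the first state of a run in round $k$ differs from $\lambda_{\mathcal S}/(2C)$ in $\ell_1$ by at most

$$\tfrac12\|\bar\nu_k-\mu\|_1\le H(\bar\nu_k,\mu)\le\frac\epsilon C+\frac{Cy_k}\epsilon.\tag{7}$$

Let $\kappa$ be the number of rounds begun within $n$ steps. It has finite mean, because every round with heads takes at least one step. At most $n/T+1$ of these rounds contain a run. By (7), round $k$ contains one with conditional probability at least $\frac1{4C}-\frac{Cy_k}\epsilon$. Hence

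$$\mathbb E\kappa\le4C\,\big(n/T+1+CB/\epsilon\big).$$

By (7) again, the sum of $\rho_C-r(s_t,a_t)$ over round $k$ has conditional mean at most

$$3L+\frac{T\epsilon}{2C}+T\Big(\frac\epsilon C+\frac{Cy_k}\epsilon\Big)\le\frac{5T\epsilon}C+\frac{TCy_k}\epsilon .$$

Summing over $k\le\kappa$, and adding $O(T)$ for the unfinished last round, bounds the expected shortfall by $20\epsilon n+O(TCB/\epsilon)$. The second term and the length of the estimation phase are polynomial in the stated parameters. They are therefore $O(\epsilon n)$ for all $n$ beyond a polynomial $n_0$. ∎
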